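# An Adaptive Test for Time Series Models Whose Errors Have a Sharp Edge

Claude

*Autonomous unpublished manuscript*

We ask whether the shape of the error distribution can improve the rate $n^{-2s/(4s+d)}$ for testing a parametric conditional mean against $s$-smooth alternatives in dimension $d$. The test must stay valid for all martingale difference errors with a given conditional variance bound, and a root-$n$ consistent estimator of the null parameter is assumed. Let the alternative be a geometrically mixing series with a regular design density and volatility of smoothness $\beta\ge d/(2-\nu)$, where $0<\nu<2$. If its errors are i.i.d., with a density of order $y^{\nu-1}$ at distance $y$ from the nearer end of a bounded support, the optimal exponent is $\min\{1/2,\,2s/((2+\nu)s+d)\}$. If only one such end is assumed, the exponent is further capped by $2\bar s/(4\bar s+d)$, where $\bar s=\max(s,\beta)$. A single test attains both rates up to a factor $n^{\varepsilon}$ without knowing $s$, $\beta$ or $\nu$.

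## 1. INTRODUCTION

Chen and Gao (2007) study the time series regression

$$Y_t=m(X_t)+\sigma(X_t)e_t,\qquad t=1,\dots,n,\tag{1.1}$$

in which $X_t\in R^d$ may contain lagged responses, $m$ and $\sigma$ are unknown, and $\{e_t\}$ is a martingale difference sequence with unit variance. Let $\mathcal M=\{m_\theta:\theta\in\Theta\}$ be a parametric family, $f$ the density of $X_t$, and $S=[0,1]^d$. The problem is to test

$$H_0:\ m\in\mathcal M\quad\text{versus}\quad H_1:\ \rho(m,\mathcal M):=\inf_{\theta}\Big\{\int_S(m-m_\theta)^2f\Big\}^{1/2}\ge\rho_n,\tag{1.2}$$

where $m$ has Hölder smoothness $s$ under $H_1$.

The benchmark for $\rho_n$ is $n^{-2s/(4s+d)}$; see Ingster and Suslina (2003) and Guerre and Lavergne (2002). Horowitz and Spokoiny (2001) reach it adaptively, up to an iterated logarithm. Guay and Guerre (2006) and Chen and Gao give versions for dependent data. The faster order $n^{-1/2}\sqrt{\log\log n}$ appears in Chen and Gao only for departures along one fixed direction.

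In their simulations, Chen and Gao find that empirical likelihood adds a little power. They suggest as one cause that it responds to the skewness and kurtosis of the errors. This raises the question of how much power the shape of the errors can supply. Their null hypothesis lets that shape vary with $X_t$. A local change in a quantile, or in the range of the residuals, is therefore no evidence against $H_0$, and one might expect the shape to be useless.

We show in this note that it can change the exponent. The idea is as follows. Let the errors be bounded, with mass of order $u^\nu$ within distance $u$ of each end, and let $m-m_\theta$ be about $\pm\mu$ on cubes of side $h=\mu^{1/s}$. Some $n\mu^\nu$ residuals then overshoot the range of the errors. They do not contradict $H_0$, but each reveals the sign of the departure on its cube. These cubes receive about $n\min(1,nh^d\mu^\nu)$ later observations, whose signed residuals have mean zero under every null law. Detection should thus be possible once

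$$n\mu^2\min(1,\,nh^d\mu^\nu)\to\infty .\tag{1.3}$$

We prove that (1.3) gives the optimal exponent, provided the unknown $\sigma$ is smooth enough. For uniform errors, $d=1$ and twice differentiable $m$ and $\sigma$, the order that Chen and Gao obtain for one direction then holds uniformly over the whole Hölder ball. With a single edge, as for exponential errors, a change in $\sigma$ can hide a change in $m$. The exponent can then improve only if $\sigma$ is smoother than $m$.

Fast rates under irregular errors are known for estimating a boundary curve (Hall and Van Keilegom, 2009; Jirak, Meister and Reiß, 2014). The closest testing result is that of Reiß and Wahl (2019). They obtain the $L^2$ rate $n^{-(s+1/4)/(s+1)}$, for $d=1$ and $s\le1$, in a Poisson boundary model with known intensity. Their null hypothesis specifies the boundary itself, whereas ours specifies only the mean. Young, Shah and Samworth (2026) use non-Gaussian errors to improve local polynomial estimation. Learning a test direction on one part of the sample is an established device; see Lundborg, Kim, Shah and Samworth (2024). Here the direction is learned from the edges and tested through the mean.

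Section 2 constructs the test, Section 3 states its properties and the lower bound, and Section 4 gives examples and limitations. Assumptions and proofs are collected in the appendix.

## 2. THE ADAPTIVE TEST

The test uses the constant $A$ of Assumptions A.1–A.3, but not $s$, $\beta$ or $\nu$. Put $J=\lceil\log n\rceil$ and

$$\mathcal H_n=\{h=2^{-l}:\ l=0,1,\dots,\ \ h^d\ge n^{-2}\}.$$

An $h$-cube is a cell of the dyadic partition of $S$ with side $h$.

Let $D_0$ and $D_3$ be the first and last quarters of the sample. Between them choose $2k$ time points, $k=\lfloor n/(5J^2)\rfloor$, at distance at least $J^2$ from each other and from $D_0$ and $D_3$. The first $k$ form $D_1$ and the rest form $D_2$. Compute an estimator $\tilde\theta\in\Theta$ from $D_0$, and put $Z_t=Y_t-m_{\tilde\theta}(X_t)$.

**Step 1: pilot curves.** Take $b\in\mathcal H_n$, an integer $0\le j\le J$ and $\kappa\in\{1/J,2/J,\dots,J\}$. On each $b$-cube $Q$, let $\hat\gamma_-$ be a measurable minimizer of

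$$-\frac1{b^d}\int_Q\gamma+J\Big[\frac{\#\{t\in D_1:\ X_t\in Q,\ Z_t<\gamma(X_t)\}}{kb^d}\Big]^{\kappa}\tag{2.1}$$

over polynomials $\gamma$ of degree at most $j$ with $\sup_Q|\gamma|\le\sqrt J$. This is a polynomial envelope of the kind used in boundary regression, except that some points may fall below it. Define $\hat\gamma_+$ by applying the same rule to $-Z_t$ and changing the sign. Let $\hat\sigma$ be $-\hat\gamma_-$ clipped to $[1/(2A^2),2A^2]$.

**Step 2: directions.** For each $(b,j,\kappa)$, orthogonalize $\hat\gamma_-$ and $\hat\gamma_+$ in $L^2(S,dx)$. The resulting functions form a list $\mathcal W_1$. A second list $\mathcal W_2$ consists of the histograms

$$w(x)=\frac1{kh^d}\sum_{t\in D_2}\Xi_t\,I(X_t\text{ and }x\text{ lie in the same }h\text{-cube}),\qquad h\in\mathcal H_n.\tag{2.2}$$

Here either $\Xi_t=Z_t$, or $\Xi_t=\hat\sigma(X_t)\,\psi\{Z_t/\hat\sigma(X_t)\}$ for one of the pilots $\hat\sigma$ and

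$$\psi(z)=c_0+c_1\varphi\Big(\frac{z+1}{u}\Big)+c_2\varphi\Big(\frac{z-c_3}{u}\Big),\qquad \varphi(z)=(1-z^2)_+^2 .\tag{2.3}$$

The scale $u$ runs over the powers of two in $[1/n,1]$, and $c_0,\dots,c_3$ run over $n^{-6}\mathbb Z\cap[-n,n]$. All directions are zero outside $S$. The two lists have nonrandom lengths $N_1=O(J^4)$ and $N_2=n^{O(1)}$.

**Step 3: the statistic.** Put $\ell(0)=0$ and otherwise

$$\ell(w)=\frac{\{\sum_{t\in D_3}w(X_t)Z_t\}^2}{n^{-2}\|w\|_\infty^2+\sum_{t\in D_3}w^2(X_t)(A^2+Z_t^2)}.\tag{2.4}$$

This is the usual quadratic approximation to the empirical likelihood ratio for the constraint $E\{w(X_t)Z_t\}=0$, with an enlarged denominator. We reject $H_0$ when

$$L_n=\max_{i=1,2}\ \max_{w\in\mathcal W_i}\ \frac{\ell(w)}{\log(J^2N_i)}>25 .\tag{2.5}$$

## 3. MAIN RESULTS

We begin with the size. No edge, mixing condition or smoothness of $\sigma$ is needed for it.

**Theorem 3.1.** *Under any null law satisfying Assumption A.1,*

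$$P(L_n>25)\le \frac{C}{\log n}+P\Big(\sup_S|m_{\tilde\theta}-m_\theta|>\sqrt{n^{-1}\log\log n}\Big),$$

*where $C$ depends only on $A$ and $d$.*

The size thus tends to zero, uniformly over any class of such laws on which $m_{\tilde\theta}$ is uniformly root-$n$ consistent in the supremum norm.

To describe the alternatives, fix $0<\nu<2$. An error $e$ with mean zero and variance one has a *lower edge of order $\nu$* if $e\ge a_-$ for some $a_-\in[-A,-1/A]$ and, for all $0<u\le1$ and $y\ge0$,

$$P(e-a_-\le u)\ge u^\nu/A,\qquad P(y\le e-a_-\le y+u)\le Au^\nu(1+y/u).\tag{3.1}$$

It has an *upper edge* at $a_+$ if $-e$ has a lower edge at $-a_+$. For large $A$, the standardized gamma law with shape $\nu$ has a lower edge, and the standardized beta$(\nu,\nu)$ law has both edges.

Let $B_1(\rho)$ be the set of laws satisfying Assumption A.3 for which $\rho(m,\mathcal M)\ge\rho$ and $e_t$ has a lower edge of order $\nu$. Under these laws the series is geometrically mixing, the errors are i.i.d., $m$ has smoothness $s>0$ and $\sigma$ has smoothness $\beta>0$. Let $B_2(\rho)$ be the subset in which $e_t$ has both edges. With $\bar s=\max(s,\beta)$, define

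$$r_2=\min\Big\{\frac12,\ \frac{2s}{(2+\nu)s+d}\Big\},\qquad r_1=\min\Big\{r_2,\ \frac{2\bar s}{4\bar s+d}\Big\}.\tag{3.2}$$

**Theorem 3.2.** *Let Assumption A.2 hold and $i\in\{1,2\}$. Suppose that $\beta/(\nu\beta+d)\ge r_i$, or that $i=1$ and $\beta\le s$. Then for every $\varepsilon>0$,*

$$\lim_{n\to\infty}\ \inf_{P\in B_i(n^{-r_i+\varepsilon})}P(L_n>25)=1.$$

The condition on $\beta$ holds for every $s$ if $\beta\ge d/(2-\nu)$. For $i=1$ it is enough that $\beta\ge d/(4-2\nu)$.

With two edges and enough smoothness, the factor $n^\varepsilon$ can be reduced to an iterated logarithm.

**Theorem 3.3.** *Let Assumption A.2 hold and $\min(s,\beta)>d/(2-\nu)$. If $n\rho_n^2/\log\log n\to\infty$, then $\inf_{P\in B_2(\rho_n)}P(L_n>25)\to1$.*

Neither exponent can be improved, even by a test that need only be valid for independent data.

**Theorem 3.4.** *Let Assumption A.2 hold, let $s,\beta>0$ and $i\in\{1,2\}$, and let $A$ exceed a constant depending on $\nu$. Let $\phi_n$ be tests of size at most $\alpha+o(1)$ uniformly over the laws in Assumption A.1 for which the pairs $(X_t,Y_t)$ are i.i.d. and $X_t$ is uniform on $S$. If $\rho_n=o(n^{-r_i})$, then*

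$$\limsup_{n\to\infty}\ \inf_{P\in B_i(\rho_n)}E_P\,\phi_n\le\alpha .$$

## 4. EXAMPLES

Table 1 lists optimal exponents for $\nu=1$. This case covers exponential errors (one edge) and uniform or truncated normal errors (two edges). In the first row a Lipschitz mean is tested, using one edge, at the classical rate for twice differentiable functions. The mean has in effect borrowed the smoothness of the volatility.

**TABLE 1. Exponents of $1/n$ in the separation rate, $\nu=1$**

| $d$ | $s$ | $\beta$ | $2s/(4s+d)$ | One edge | Two edges |
|---|---|---|---|---|---|
| 1 | 1 | 2 | 2/5 | 4/9 | 1/2 |
| 1 | 2 | 2 | 4/9 | 4/9 | 1/2 |
| 2 | 2 | 2 | 2/5 | 2/5 | 1/2 |
| 3 | 2 | 3 | 4/11 | 2/5 | 4/9 |

Some irregularity is necessary. The first construction in the proof of Theorem 3.4 applies, with $\nu=2$, to any fixed error density with finite Fisher information. Skewness and kurtosis of such a density therefore cannot improve the exponent $2s/(4s+d)$.

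We have not determined the optimal exponent when $\sigma$ is too rough for Theorem 3.2, nor the exact subpolynomial factors. The grids in Section 2 are chosen to make the proofs simple, and we make no claim about small samples.

## APPENDIX

### A.1. Assumptions

Fix $A\ge2$ and let $\Omega_{t-1}$ be generated by $X_1,\dots,X_t$ and $Y_1,\dots,Y_{t-1}$. The Hölder ball $\Sigma(s,A)$ consists of the functions on $S$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $A$, those of the highest order being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $A$.

**Assumption A.1** (null laws). For some $\theta\in\Theta$ and all $t$, we have $E(Y_t\mid\Omega_{t-1})=m_\theta(X_t)$ and $\mathrm{var}(Y_t\mid\Omega_{t-1})\le A^2$ on $\{X_t\in S\}$.

**Assumption A.2** (the family). The set $\Theta\subset R^q$ is bounded, $m_\theta\in\Sigma(s,A/2)$, and $\sup_S|m_\theta-m_{\theta'}|\le A|\theta-\theta'|$.

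**Assumption A.3** (alternatives).

(i) The process $(X_t,Y_t)$ is strictly stationary and absolutely regular, with coefficient at most $Ae^{-l/A}$ at lag $l$.

(ii) Model (1.1) holds, and $e_t$ is independent of $\Omega_{t-1}$, with mean zero and variance one.

(iii) On $S$ we have $m\in\Sigma(s,A)$, $\sigma\in\Sigma(\beta,A)$, $f\in\Sigma(1,A)$, $\sigma\ge1/A$ and $f\ge1/A$.

### A.2. Technical Lemmas

The lemmas concern an arbitrary sequence of laws satisfying Assumption A.3, and $n$ is large. Positive constants $c,C$ do not depend on $n$ or on the law.

The joint law of $M$ blocks separated by lags of at least $l$ is within $MAe^{-l/A}$, in total variation, of the product of their laws (see Yu, 1994). At a cost of $o(1)$ we therefore treat $D_0$, $D_3$ and the $2k$ single observations in $D_1\cup D_2$ as independent. We condition on $D_0$. Then $\Delta=m-m_{\tilde\theta}\in\Sigma(s,2A)$ is nonrandom and $Z_t=\Delta(X_t)+\sigma(X_t)e_t$.

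Write $\|\cdot\|_p$ for the norm of $L^p(S,f\,dx)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the case $p=2$. Put $R=\|\Delta\|\ge\rho(m,\mathcal M)$. For $x$ in an $h$-cube $Q$ define $T_hg(x)=h^{-d}\int_Qgf$. The operator $T_h$ is self-adjoint and $\|T_hg\|_p\le A\|g\|_p$. Finally, let

$$\mathcal E_h=\langle\Delta,T_h\Delta\rangle=\int_S(T_h\Delta)^2dx\asymp\|T_h\Delta\|^2,\qquad \Gamma(w)=\frac{n\langle w,\Delta\rangle^2}{\|w\|^2}.$$

**Lemma A.1.** *Let $w\in\mathcal W_i$ be chosen independently of $D_3$, with pieces of bounded degree. If*

$$\Gamma(w)\big/\{\log(J^2N_i)+J\|\Delta\|_\infty^2\}\to\infty$$

*in probability, then $P(L_n>25)\to1$. In particular, $\Gamma(w)/J\to\infty$ suffices.*

**Proof.** Condition on $w$. Its pieces are polynomials on cubes of volume at least $n^{-2}$, so $\|w\|_\infty^2\le Cn^2\|w\|^2$. The denominator of (2.4) therefore has mean at most $Cn\|w\|^2$.

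The sum in the numerator has mean $|D_3|\langle w,\Delta\rangle$. Its martingale part $\sum w(X_t)\sigma(X_t)e_t$ has variance at most $Cn\|w\|^2$. By the Cauchy–Schwarz and mixing inequalities, the autocovariance of $(w\Delta)(X_t)$ at lag $l$ is bounded by

$$\|\Delta\|_\infty^2\|w\|^2\min(1,Cn^2e^{-l/A}).$$

The whole sum thus has variance at most $Cn(1+J\|\Delta\|_\infty^2)\|w\|^2$. Chebyshev's inequality for the numerator and Markov's inequality for the denominator finish the proof. ∎

**Lemma A.2.** *Let $\Delta\in\Sigma(s,C)$, $R\ge n^{-1/2}$ and $2\le p\le3$. Then $\|\Delta\|_\infty\le CR^{2s/(2s+d)}$. Moreover, there are $\mu\in[R/2,\|\Delta\|_\infty]$ and a dyadic $h\asymp\mu^{1/s}$ such that*

$$\mathcal E_h\ge cJ^{-1}\mu^{2-p}\|\Delta\|_p^p .$$

**Proof.** For $0<\mu\le\|\Delta\|_\infty$, choose a dyadic $H\asymp\mu^{1/s}$ such that $\Delta$ is within $\mu/8$ of a Taylor polynomial $g$ on each $H$-cube. If the cube meets $\{|\Delta|>\mu\}$, then $\sup|g|\ge7\mu/8$ there. By equivalence of norms on polynomials, $|\nabla g|\le C\sup|g|/H$.

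Let $h$ be a small fixed dyadic fraction of $H$. On the $h$-cube where $|g|$ is largest, $\Delta$ has constant sign and $|\Delta|\ge\mu/4$. Taking $\mu=\|\Delta\|_\infty/2$ gives $R^2\ge c\mu^{2+d/s}$, which is the first claim. Summing over the $H$-cubes gives

$$\mathcal E_h\ge c\mu^2\int_{\{|\Delta|>\mu\}}f .$$

Since $\int_Sf\le1$, we have $\|\Delta\|_p\ge R$, and the set $\{|\Delta|\le R/2\}$ carries at most a quarter of $\|\Delta\|_p^p$. Hence one of the $O(J)$ levels $\mu=2^lR/2$, $l\ge0$, below $\|\Delta\|_\infty$ satisfies $\mu^p\int_{\{|\Delta|>\mu\}}f\ge c\|\Delta\|_p^p/J$. ∎

The next lemma bounds the pilot error by a local mean square, so that narrow spikes of $\Delta$ do not spoil it.

**Lemma A.3.** *Let $e$ have a lower edge of order $\nu$. Suppose $\Delta+a_-\sigma=g+D$, where $g\in\Sigma(\beta',C)$. Take $j=\lceil\beta'\rceil-1$, $|\kappa-1/\nu|\le1/J$, and $b\to0$ with $kb^{d+\nu\beta'}\ge J$. With probability tending to one, every $b$-cube $Q$ satisfies*

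$$\sup_Q|\hat\gamma_--g|\le CJ\,r_Q,\qquad r_Q=b^{\beta'}+\Big(b^{-d}\int_QD^2\Big)^{1/2}.$$

**Proof.** Put $\delta=b^{\beta'}$. Let $\hat\pi(\gamma)$ be the ratio in square brackets in (2.1), and let $\pi(\gamma)$ be its mean for fixed $\gamma$.

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets whose shatter coefficient at $2k$ points is at most $n^C$, it gives $\sup|\sqrt{P_k}-\sqrt P|\le C\sqrt{J/k}$ with probability at least $1-1/n$, where $P_k$ is the empirical measure. The sets counted in (2.1) form such a class. Thus, for all $Q$ and $\gamma$,

$$\pi(\gamma)/2-C\delta^\nu\le\hat\pi(\gamma)\le2\pi(\gamma)+C\delta^\nu .\tag{A.1}$$

Note that $\delta^\nu\ge1/n$, and that $x^\kappa\asymp x^{1/\nu}$ for $c/n\le x\le C$.

Let $\gamma^*$ be a Taylor polynomial of $g$ on $Q$, so that $|g-\gamma^*|\le C\delta$. By (3.1) and Jensen's inequality, $\pi(\gamma^*)\le Cr_Q^\nu$. Put $\eta=\hat\gamma_--\gamma^*$ and $z=\sup_Q|\eta|\le2\sqrt J$, and let $\bar\eta$ be the average of $\eta$ over $Q$. Comparing (2.1) at $\hat\gamma_-$ and $\gamma^*$ gives

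$$-\bar\eta+J\hat\pi(\hat\gamma_-)^\kappa\le CJr_Q .\tag{A.2}$$

It suffices to show $z\le CJr_Q$. We may suppose $z\ge C_1r_Q$ for a large constant $C_1$.

The average of $|\eta|$ is at least $c_*z$, where $c_*>0$ depends only on $j$ and $d$. If $\bar\eta\le-c_*z/2$, the claim follows from (A.2).

Otherwise the average of $\eta_+$ is at least $c_*z/4$, so $\eta\ge c_*z/8$ on a fraction at least $c_*/8$ of $Q$. By Chebyshev's inequality, $|D|+|g-\gamma^*|\le c_*z/16$ outside a fraction $c_*/16$, if $C_1$ is large. Then (3.1) gives $\pi(\hat\gamma_-)\ge c\min(z,1)^\nu$ with $c$ independent of $C_1$. By (A.1) a bound of the same form holds for $\hat\pi(\hat\gamma_-)$. Now (A.2) yields $cJ\min(z,1)\le z+CJr_Q$. Since $\min(z,1)\ge z/(2\sqrt J)$, the claim follows. ∎

For the next lemma and the proof of Theorem 3.2, replace $(\sigma,e)$ by $(|a_-|\sigma,\ e/|a_-|)$. The lower edge is then at $-1$. Both $\sigma$ and the upper edge, if there is one, lie in $[A^{-2},A^2]$, and (3.1) holds with other constants. The function below is a smoothed location score. With two edges we make it orthogonal to scale, in the manner of Neyman's orthogonal scores.

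**Lemma A.4.** *Let $e$ have a lower edge of order $\nu$. For all small $u$ there are a number $\tau\in[-1,0]$ and a function $\psi$ of the form (2.3), with real coefficients $|c_0|,|c_1|,|c_2|\le Cu^{1-\nu}$ and $|c_3|\le A^2$, having the following properties. For $y\in R$, $v\in[1/(2A^4),2A^4]$ and $\omega=|y|+|v-1|$,*

(a) $|E\psi(y+ve)-y-\tau(v-1)|\le C\omega^2/u$ *whenever* $\omega\le u$;

(b) $E|\psi(y+ve)|\le C(u+\omega)$ *and* $E\psi^2(y+ve)\le Cu^{1-\nu}(u+\omega)$.

*If $e$ has both edges, one can take $\tau=0$.*

**Proof.** Put $G_0=E\varphi\{(e+1)/u\}\le Cu^\nu$ and $G_1=-u^{-1}E\varphi'\{(e+1)/u\}$. We have $\varphi'<0$ on $(0,1)$. By (3.1), $P(cu<e+1\le u/2)\ge c'u^\nu$ for small $c$. Hence $G_1\asymp u^{\nu-1}$. Define

$$\psi_-(z)=[G_0-\varphi\{(z+1)/u\}]/G_1 .$$

Then $E\psi_-(e)=0$ and $E\psi_-'(e)=1$. Also $\psi_-'(e)\ge0$, with equality unless $e+1\le u$. Therefore $\tau_-=E\{e\psi_-'(e)\}\in[-1,-1+u]$.

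If $\omega\le u$, the remainder

$$\psi_-(y+ve)-\psi_-(e)-\psi_-'(e)\{y+(v-1)e\}$$

vanishes unless $e+1\le4u$. That event has probability at most $Cu^\nu$. On it the remainder is at most $Cu^{-1-\nu}\omega^2$ in absolute value, because $\varphi'$ is Lipschitz. This proves (a).

The event $|y+ve+1|\le u$ confines $e+1$ to an interval of length $Cu$ centered within $C\omega$ of zero. By (3.1) it has probability at most $Cu^\nu(1+\omega/u)$. This gives the first bound in (b). The second follows from $|\psi_-|\le Cu^{1-\nu}$.

The mirror construction at an upper edge gives $\psi_+$ satisfying (a) and (b) with some $\tau_+>0$. A convex combination of $\psi_-$ and $\psi_+$ then has $\tau=0$. ∎

### A.3. Proofs of Theorems 3.1–3.4

**Proof of Theorem 3.1.** No coupling is used here. Put $U_t=Y_t-m_\theta(X_t)$. Scale each nonzero $w$ so that $\|w\|_\infty=n$, and let $V\ge1$ be the denominator of (2.4). Define

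$$M=\sum_{D_3}w(X_t)U_t,\qquad B=\sum_{D_3}w^2(X_t)(U_t^2+A^2).$$

The weight $w(X_t)$ is $\Omega_{t-1}$-measurable, and $e^{z-z^2/2}\le1+z+z^2/2$ for all real $z$. Successive conditioning gives $E\exp(\lambda M-\lambda^2B/2)\le1$ for every real $\lambda$, as in Bercu and Touati (2008).

For $w\in\mathcal W_i$ put $x=\log(J^2N_i)$. By a union bound, outside an event of probability $O(1/J)$,

$$|M|\le x/\lambda+\lambda B/2\quad\text{for all }w\text{ and all }\lambda=2^l,\ |l|\le4J .$$

Suppose also that $\sup_S|m_{\tilde\theta}-m_\theta|\le\sqrt{n^{-1}\log\log n}$. Then $B\le3V$ and

$$V\le1+n^2\sum_{D_3}I(X_t\in S)(3A^2+2U_t^2).$$

The right side does not depend on $w$, and it exceeds $n^4$ with probability $O(1/n)$. We can thus choose $\lambda$ between $\frac12\sqrt{x/V}$ and $\sqrt{x/V}$, which gives $|M|\le3.5\sqrt{xV}$. By the Cauchy–Schwarz inequality, $|\sum_{D_3}w(X_t)(Z_t-U_t)|\le\sqrt{xV}$. Hence $\ell(w)\le4.5^2x<25x$. ∎

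**Proof of Theorem 3.2.** We have $R\ge n^{-r_i+\varepsilon}$. Any histogram (2.2), conditionally on $D_1$, satisfies

$$\langle w,\Delta\rangle=\frac1k\sum_{D_2}\Xi_t\,T_h\Delta(X_t),\qquad E\|w\|^2\le\|T_h\bar\Xi\|^2+\frac{A\,E\{\Xi^2I(X\in S)\}}{kh^d},\tag{A.3}$$

where $\bar\Xi(x)=E(\Xi\mid X=x)$.

*Step 1: departures visible in the residuals.* For $\Xi=Z$, the inner product in (A.3) has mean $\mathcal E_h$ and variance at most $C\mathcal E_h/k$, while $E\|w\|^2\le C\{\mathcal E_h+1/(kh^d)\}$. If $\mathcal E_h>J^3n^{-1}h^{-d/2}$ for some $h\in\mathcal H_n$, then $1/\Gamma(w)=O_P(J^{-3})$ and Lemma A.1 applies. Passing to subsequences, we may therefore assume

$$\mathcal E_h\le J^3n^{-1}h^{-d/2}\quad\text{for all }h\in\mathcal H_n.\tag{A.4}$$

Apply Lemma A.2 with $p=2$. Its bandwidth belongs to $\mathcal H_n$, since $r_id/s<2$. Together with (A.4) it gives

$$R\le C(J^4/n)^{2s/(4s+d)}.$$

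If $i=1$ and $\beta\le s$, this contradicts the lower bound on $R$, and the proof is complete. In the remaining cases it shows that $R\le\|\Delta\|_\infty\le n^{-c}$.

*Step 2: choice of scales.* Put $s_1=\min\{s,d/(2-\nu)\}$. Then

$$r_2=\frac{2s_1}{(2+\nu)s_1+d},\qquad 2-\nu-\frac d{s_1}\le0 .$$

Fix $\vartheta>0$, small in terms of $\varepsilon,s,\beta,d$, and let $p=2+\vartheta$. Lemma A.2 with smoothness $s_1$ gives $\mu\ge R/2$ and $h\asymp\mu^{1/s_1}$, again in $\mathcal H_n$, such that

$$\mathcal E:=\mathcal E_h\ge cJ^{-1}\mu^{-\vartheta}\|\Delta\|_p^p\ge cJ^{-1}R^{2+\vartheta}\ge cJ^{-1}n^{-\vartheta/2}R^2 .\tag{A.5}$$

In particular $k\mathcal E\to\infty$.

Choose a dyadic $b$ with $b^\beta\asymp R^{1+\vartheta}$. The condition $\beta/(\nu\beta+d)\ge r_i$ ensures $kb^{d+\nu\beta}\ge J$. Apply Lemma A.3 with $g=-\sigma$ and $D=\Delta$, and condition on a sample $D_1$ for which its conclusion holds. Put $\eta=-\hat\gamma_--\sigma$ and $\zeta=|\Delta|+|\eta|$. Jensen's inequality on each $b$-cube gives

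$$\|\zeta\|\le CJR,\qquad\|\zeta\|_p\le CJ\|\Delta\|_p.\tag{A.6}$$

Take a dyadic $u\asymp\mu n^\vartheta$, so that $u\to0$. Form $w$ with the function $\psi$ of Lemma A.4, for now without rounding its coefficients.

*Step 3: correlation of $w$ with $\Delta$.* Use Lemma A.4 with $y=\Delta/\hat\sigma$ and $v=\sigma/\hat\sigma$, so that $\omega\le C\zeta$. Let $G=\{x\in S:\zeta\le cu\}$ with $c$ small. On $G$ there is no clipping, and

$$\bar\Xi=\Delta-\tau\eta+O(\zeta^2/u),\qquad E(\Xi^2\mid X)\le Cu^{2-\nu}\le C.$$

Off $G$ we have $E(|\Xi|\mid X)\le C\zeta$. By Hölder's inequality, (A.5) and (A.6),

$$\mathcal R:=\int_S\min(\zeta^2/u,\zeta)\,|T_h\Delta|\,f\le u^{-\vartheta}\|\zeta\|_p^{1+\vartheta}\|T_h\Delta\|_p\le CJ^3(\mu/u)^\vartheta\mathcal E=o(\mathcal E).$$

Split the sum in (A.3) according to whether $X_t\in G$. The part on $G$ has mean $\langle\Delta-\tau\eta,T_h\Delta\rangle+O(\mathcal R)$ and variance at most $C\mathcal E/k=o(\mathcal E^2)$. The other part has expected absolute value $O(\mathcal R)$. Hence

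$$\langle w,\Delta\rangle=\mathcal E-\tau\langle\eta,T_h\Delta\rangle+o_P(\mathcal E).\tag{A.7}$$

*Step 4: the volatility term.* If $i=2$, then $\tau=0$. Suppose $i=1$ and $\beta>s$, so that $R^{1+d/(4\beta)}\ge n^{-1/2+\varepsilon}$.

Write $\eta=g+O(b^\beta)$, where $g$ is a polynomial of bounded degree on each $b$-cube and $\|g\|\le CJR$. The remainder contributes $O(b^\beta\mathcal E^{1/2})$ to $\langle\eta,T_h\Delta\rangle$, which is $o(\mathcal E)$ by (A.5).

Take a dyadic $b'\asymp bn^{-\vartheta}$ and put $h'=\max(h,b')\in\mathcal H_n$. Since $f$ is Lipschitz, $gf$ oscillates by at most $C(b'/b)\sup_Q|g|$ on any $b'$-cube inside a $b$-cube $Q$. So $\|T_hg-T_{h'}g\|\le Cn^{-\vartheta}\|g\|$, the left side being zero when $h\ge b'$. Self-adjointness and (A.4) now give

$$|\langle g,T_h\Delta\rangle|\le\|g\|\,\|T_{h'}\Delta\|+Cn^{-\vartheta}\|g\|R\le CJ^3R^2\big\{n^{-\varepsilon+\vartheta d/4+\vartheta d/(8\beta)}+n^{-\vartheta}\big\}.$$

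For small $\vartheta$ this is $o(\mathcal E)$ by (A.5). In both cases, therefore, $\langle w,\Delta\rangle=\mathcal E\{1+o_P(1)\}$.

*Step 5: conclusion.* We have $|\bar\Xi|\le C\zeta$ on $S$, and

$$E\{\Xi^2I(X\in S)\}\le Cu^{1-\nu}(u+\|\zeta\|)\le Cu^{2-\nu}.$$

Since $\mu\ge R/2$ and $2-\nu-d/s_1\le0$, (A.3) yields

$$E\|w\|^2\le CJ^2\{R^2+n^{2\vartheta-1}R^{2-\nu-d/s_1}\}.$$

Combining this with (A.5),

$$\frac1{\Gamma(w)}=O_P\Big(J^4n^{3\vartheta}\Big\{\frac1{nR^2}+\frac1{n^2R^{2+\nu+d/s_1}}\Big\}\Big)=O_P(J^4n^{3\vartheta-2\varepsilon}).$$

As $u\ge n^{-1/2}$, the coefficients of $\psi$ lie in $[-n,n]$. Rounding them to the grid changes $\psi$ by $O(n^{-4})$ and $w$ by $O(n^{-2})$, uniformly. This affects neither estimate, because $\mathcal E\ge1/n$. Lemma A.1 completes the proof. ∎

**Proof of Theorem 3.3.** Let $\beta'=\min(s,\beta)$. Both curves $\Delta+a_\pm\sigma$ belong to $\Sigma(\beta',C)$. Apply Lemma A.3 to $Z$ and to $-Z$, with $D=0$ and $b\asymp(J/k)^{1/(\nu\beta'+d)}$. With probability tending to one, $\hat\gamma_\pm$ estimate these curves with uniform error

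$$O\big(J(J/k)^{\beta'/(\nu\beta'+d)}\big)=o(n^{-1/2}),$$

because $\beta'>d/(2-\nu)$. Hence $\tilde\Delta=(a_+\hat\gamma_--a_-\hat\gamma_+)/(a_+-a_-)$ satisfies $\|\tilde\Delta-\Delta\|\le R/2$.

Decompose $\tilde\Delta$ along the corresponding orthogonal pair in $\mathcal W_1$. Each component has norm at most $2AR$, and their inner products with $\Delta$ add up to at least $R^2/2$. One member $w$ of the pair therefore has $\Gamma(w)\ge cnR^2$.

By assumption, $nR^2/\log(J^2N_1)\to\infty$. If $R\le n^{-1/4}$, then $J\|\Delta\|_\infty^2\to0$ by Lemma A.2. Otherwise $nR^2/J\to\infty$. Lemma A.1 applies in either case. ∎

**Proof of Theorem 3.4.** We use random sign priors, following Ingster and Suslina (2003). By monotonicity we may assume $\rho_n\ge1/n$. Let the $X_t$ be i.i.d. uniform on $S$, fix $m_0\in\mathcal M$, and take a smooth nonzero function $0\le\chi\le1$ supported inside the unit cube. With independent symmetric signs $\xi_Q$, put

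$$\Delta_\xi(x)=\mu\sum_Q\xi_Q\,\chi\{(x-x_Q)/h\},$$

where $x_Q$ is the lower corner of the $h$-cube $Q$. Here $\mu$ is a large constant multiple of $\rho_n$. We take $h^s\asymp\mu$ in the first construction below and $h^{\bar s}\asymp\mu$ in the second, with constants large enough to meet the Hölder constraints.

For any fixed function, at least one of the two signs on $Q$ puts $\Delta_\xi$ at squared $L^2(Q)$ distance at least $\mu^2h^d\int\chi^2$ from it. By Hoeffding's inequality this happens on at least a quarter of the cubes, except with probability $\exp(-h^{-d}/8)$. Since $h^{-d}\ge n^c$, a union bound over an $n^{-2}$-net of $\Theta$ shows that the alternatives below satisfy $\rho(m,\mathcal M)\ge\rho_n$ with probability tending to one. It remains to find a mixture of null laws within $o(1)$, in total variation, of the mixture of alternatives.

*First construction.* Let $\sigma=1$ and $m=m_0+\Delta_\xi$. Let $e$ have any density $p$ that is bounded away from zero on some interval and satisfies

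$$\int(\sqrt{p_v}-\sqrt{p_{-v}})^2\le C|v|^\nu,\qquad p_v=p(\cdot-v).\tag{A.8}$$

The standardized beta$(\nu,\nu)$ density qualifies. Indeed, the points within $2|v|$ of an end contribute $O(|v|^\nu)$, and the rest contribute $O(v^2\int_{|v|}^1y^{\nu-3}dy)$.

Choose a bounded interval $K$ and $c_0>0$ such that $p_v\ge2c_0$ on $K$ for all small $v$. Let $g$ be the affine function with $\int_Kg=0$ and $c_0\int_Kyg(y)\,dy=1$. Write

$$p_v=c_0I_K+\tilde p_v,\qquad p_v^0=c_0(1-vg)I_K+\tilde p_v .$$

For small $v$, $p_v^0$ is a density with mean zero and variance at most two. Drawing $Y_t-m_0(X_t)$ from $p^0_{\Delta_\xi(X_t)}$ thus defines, for each $\xi$, an i.i.d. null law.

Call an observation *inner* if it comes from the first component and *outer* otherwise, and reveal these labels. This can only increase the total variation distance. Let $\mathcal G$ be generated by the design, the labels and the outer responses. These have the same law under both mixtures. Given $\mathcal G$, the signs are independent, with means $\pi_Q$, say.

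Let $N_Q$ and $N_Q'$ count the inner and outer points in $Q$. Let $P_\pm$ be the densities of the outer responses in $Q$ given the design, the labels and $\xi_Q=\pm1$. Then

$$E(\pi_Q^2\mid\text{design, labels})=\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\int(\sqrt{P_+}-\sqrt{P_-})^2\le CN_Q'\mu^\nu .\tag{A.9}$$

The last step uses (A.8), $\tilde p_v\ge p_v/2$ and $\tilde p_v-\tilde p_{-v}=p_v-p_{-v}$.

Given $\mathcal G$, the inner responses under the alternative are i.i.d. uniform on $K$. Relative to this law, the conditional likelihood ratio of the null mixture has second moment

$$\prod_QE\Big\{\prod_{t\text{ inner},\,X_t\in Q}(1+\xi_Q\xi_Q'\kappa_t)\ \Big|\ \mathcal G\Big\}.$$

Here $\xi'$ is a conditionally independent copy of $\xi$, and $\kappa_t=\Delta_\xi^2(X_t)|K|^{-1}\int_Kg^2\le C\mu^2$ does not depend on $\xi$.

Let $S_l$ be the $l$th elementary symmetric polynomial of the $\kappa_t$ in $Q$. The factor for $Q$ equals $\sum_lS_{2l}+\pi_Q^2\sum_lS_{2l+1}$. Since $S_{2l}\le S_2^l/l!$ and $S_{2l+1}\le S_1S_{2l}$, it is at most $\exp(\pi_Q^2S_1+S_2)$. The logarithm of the second moment is therefore at most

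$$C\sum_Q\{\pi_Q^2N_Q\mu^2+N_Q(N_Q-1)\mu^4\}.$$

By (A.9) and $|\pi_Q|\le1$, this has expectation at most

$$C\min(n\mu^2,\ n^2h^d\mu^{2+\nu})+Cn^2h^d\mu^4,$$

which tends to zero when $\mu=o(n^{-r_2})$. The conditional total variation distance thus tends to zero in probability, and the unconditional distance tends to zero. This proves the claim for $B_2$. Since $B_2\subset B_1$, it also covers $B_1$ when $r_1=r_2$.

*Second construction.* Let $e=(W-\nu)/\sqrt\nu$, where $W$ is gamma with shape $\nu$ and unit scale. Put $m=m_0+\sqrt\nu\,\Delta_\xi$ and $\sigma=1+\Delta_\xi$. Then

$$Y-m_0(X)+\sqrt\nu=\{1+\Delta_\xi(X)\}\,W/\sqrt\nu ,$$

so the edge does not move. For the null law, average at each $x$ the two conditional densities belonging to the two signs. This law has conditional mean $m_0$ and satisfies Assumption A.1.

The likelihood ratio of one observation in $Q$ has the form $1+\xi_Qa(X,Y)$, where $E(a\mid X)=0$ under the null law. Gamma laws with scales $1\pm v$ have Hellinger affinity $(1-v^2)^{\nu/2}$. The middle inequality in (A.9) therefore gives $E(a^2\mid X)\le C\mu^2$. With $\kappa_Q=E\{a^2I(X\in Q)\}\le Ch^d\mu^2$, the mixture likelihood ratio has second moment

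$$E\Big(1+\sum_Q\xi_Q\xi_Q'\kappa_Q\Big)^n\le\prod_Q\cosh(n\kappa_Q)\le\exp(Cn^2h^d\mu^4).$$

This tends to one when $\mu=o(n^{-2\bar s/(4\bar s+d)})$, which proves the remaining case. ∎
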